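# Assigning Jobs with Decaying Value to Sites in Advance: Erlang's Formula in a System without Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Master, Chan and Bambos study non-preemptive scheduling of jobs with independent random service times and decaying values on $N$ pooled servers. We ask how much is lost when the servers are divided among sites and every job must be committed to a site at time zero. For sites with $k$ servers each, the worst-case fraction of the optimal expected reward that can be kept, over all instances and all numbers of sites, is exactly $1-B(k,k)$, where $B$ is Erlang's loss formula. For any given site sizes, we determine the worst case up to a factor $1-N^{-1/2}$. The guarantee is achieved by a random assignment that ignores the jobs' data. The matching examples have identically distributed, highly variable service times, and their values can decay in steps, linearly or exponentially. Their analysis rests on a concavity theorem for multi-server loss systems with time-varying Poisson arrivals and exponential holding times.

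## 1. Introduction

After a mass casualty incident, patients compete for operating rooms while the benefit of treating them declines. Master, Chan and Bambos (2016) model this as a clearing system. All jobs are present at time zero, service times are random, and each job's value decays along an arbitrary curve. Any job may use any server. Their case study has six operating rooms, the size of an average hospital.

A large incident, however, involves several hospitals. Patients are dispatched before anyone knows how long the operations will take. One hospital may then have a free room while a patient deteriorates at another. This suggests a question about the model: *how much reward is lost by committing each job to a site in advance?*

With deterministic service times nothing is lost, because the optimal schedule tells us where each job will be served. With random service times, one might expect the loss to grow without bound with their variability, as the guarantees of Master et al. do for heterogeneous jobs. Instead, the worst case is given by the blocking formula for a telephone exchange, although this system has no arrivals. We prove three things.

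1. **A guarantee.** Any pooled policy can be converted into independent policies for the sites. If each site has $k$ servers, they keep at least a fraction $1-B(k,k)$ of its expected reward, for all service time distributions and all decay curves (Theorem 1).
2. **Tightness.** No larger fraction holds for all numbers of sites, even if the assignment and each site's policy are optimal (Theorem 2). Both theorems also cover unequal sites.
3. **A property of loss systems.** In a $k$-server loss system with exponential holding times and Poisson batches at equally spaced times, the expected number of admissions is jointly concave in the batch means (Theorem 3). This lets us rule out all assignments at once.

Section 2 sets up the model and Section 3 states the results. Section 4 evaluates the bounds, and Section 5 concludes. The proofs are in the appendices.

### 1.1. Literature Review

The model is due to Chan and Bambos (2009) and Master et al. (2016), who analyze myopic policies on pooled servers. Its single-server case is closely related to stochastic knapsack (Dean et al. 2008, Gupta et al. 2011, Ma 2018). That literature measures the cost of fixing the *order* of the jobs; see Barak and Talgam-Cohen (2026) for recent bounds. Here the order remains dynamic and only the *place* is fixed.

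Fixed assignments have been studied for cost objectives, where the loss is unbounded. It grows with service time variability for weighted completion time (Skutella et al. 2016), and with the number of machines for makespan (Gupta et al. 2021). We know of no corresponding analysis for decaying value.

The closest guarantees concern reusable resources with an exogenous stream of requests. Levi and Radovanović (2010) obtain Erlang's bound in steady state. Feng et al. (2022) obtain $1-O(\sqrt{\log k/k})$ for non-stationary arrivals. Aminian et al. (2026) obtain $1-\sqrt{2/(\pi k)}+O(1/k)$ in $k$-unit online selection by keeping the selected set in a fixed truncated product distribution. Theorem 1 uses this device, which goes back to the Gibbs sampler and to product-form loss systems (Kelly 1979), and we claim no novelty for it. Our contributions are to apply it to the schedule generated by an arbitrary adaptive policy, and to show that the resulting constant is optimal for every $k$, even for a planner who chooses which jobs each site receives.

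Theorem 3 relates to the conjectures of Ross (1978) that irregular Poisson arrivals hurt performance. Fond and Ross (1978) and Svoronos and Green (1988) treat single-server loss systems, and Harel (1990) treats concavity in a constant arrival rate. We know of no reference for the multi-server, time-varying statement. Its proof follows the pattern used by Dughmi et al. (2011) for matroid rank functions. Widely separated job sizes, which our examples use, appear in Bansal and Nagarajan (2015).

## 2. Model Formulation

### 2.1. System Dynamics and Advance Assignment

There is a set $\mathcal J$ of $J$ jobs, all present at time $0$. Their service times $\sigma_j\in\{1,2,\dots\}$ are independent and have known distributions. A job started at time $t$ holds a server until $t+\sigma_j$ and earns $v_j(t+\sigma_j)$, where $v_j\ge0$ is non-increasing. A policy learns about $\sigma_j$ only by running job $j$. It may randomize, idle, or leave jobs unserved.

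Write $w_j(t)=\mathbb E\,v_j(t+\sigma_j)$. A job's start time $S_j$ is independent of its own service time, so a policy $\pi$ earns $V^\pi=\mathbb E\sum_j w_j(S_j)$, summed over the jobs it starts. The **greedy policy** $\pi^G$ of Master et al. gives each free server a waiting job with the largest $w_j(t)$. Its value on $N$ pooled servers is $V^G$.

Let $V_k^*(A)$ be the optimal value for job set $A$ on $k$ identical servers, and let $V^*=V_N^*(\mathcal J)$. Divide the servers among $m\ge2$ sites, with $k_h\ge1$ at site $h$ and $\sum_hk_h=N$. The value of the best advance assignment is

$$V^{\rm split}=\max_{A_1,\dots,A_m}\ \sum_{h=1}^m V^*_{k_h}(A_h),$$

where the maximum is over partitions of $\mathcal J$. Randomizing the partition cannot improve on this. Neither can communication between sites, since their service times are independent. We study

$$\Gamma(k_1,\dots,k_m)=\sup\ V^*/V^{\rm split},$$

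where the supremum is over all instances with $V^*>0$.

### 2.2. Preliminary Mathematical Results

Let $Z$ be Poisson with mean $a$. Erlang's loss probability and the carried load are

$$B(k,a)=\mathbb P(Z=k\mid Z\le k),\qquad C(k,a)=\mathbb E[Z\mid Z\le k]=a\,(1-B(k,a)).$$

A stationary $M/M/k/k$ system with arrival rate $a$ and unit service rate admits customers at rate $C(k,a)$. For $0\le a<N$ we also use the finite-source (Engset) version

$$C_N(k,a)=\mathbb E[Z'\mid Z'\le k],\qquad Z'\sim\mathrm{Bin}(N,a/N).$$

Finally, let

$$\Phi=\max\Big\{\sum_h C(k_h,a_h):\ a_h\ge0,\ \sum_ha_h=N\Big\}.$$

**Proposition 1.**

1. $C_N(k,a)\ge C(k,a)$ for $0\le k<N$ and $0\le a<N$.
2. $B(k,k)\le k^{-1/2}$, and $B(k,k)\sim\sqrt{2/(\pi k)}$ as $k\to\infty$.
3. $C(k,\cdot)$ is non-decreasing and concave. Hence $\Phi=N(1-B(k,k))$ when every site has $k$ servers.

## 3. The Shadow Policy and Performance Guarantees

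We begin with a small instance in which commitment is costly.

**Example 1 (Pooling can be strictly better).** There are two sites with one server each. Jobs 1 and 2 take $1$ or $3$ slots with equal probability and have value $2\cdot\mathbf 1_{\{t\le1\}}$. Job 3 takes $2$ slots and has value $2\cdot\mathbf 1_{\{t\le3\}}$.

A pooled policy starts jobs 1 and 2, and gives job 3 to the first server that finishes. It earns $1+1+2\cdot\frac34=3.5$. A single server earns at most $1$ from jobs 1 and 2, and at most $2$ from any set containing job 3. Thus $V^{\rm split}=3$.

Given a pooled policy $\pi$ and numbers $a_h\in[0,N)$ with sum $N$, define the **shadow policy** as follows.

1. Assign each job independently to site $h$ with probability $p_h=a_h/N$.
2. Site $h$ privately simulates $\pi$, in real time, on all $J$ jobs and $N$ virtual servers.
3. The site keeps a set $R$ of virtual servers. Initially $R$ contains each virtual server independently with probability $p_h$, conditioned on $|R|\le k_h$.
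4. When the simulation starts job $j$ on virtual server $i$, the site removes $i$ from $R$. If $j$ belongs to the site and now $|R|<k_h$, it puts $i$ into $R$ and starts $j$ on a real server. Simultaneous starts are handled in order of job index.
5. The simulation uses the observed service time for jobs that the site really starts, and an independent sample for all others.

**Theorem 1.** *For every instance and every pooled policy $\pi$, the shadow policy is feasible and its expected reward is exactly*

$$\frac1N\sum_{h=1}^m C_N(k_h,a_h)\cdot V^\pi. \tag{1}$$

*Consequently $\Gamma(k_1,\dots,k_m)\le N/\Phi$.*

The sites need not communicate, and each runs a single simulation of $\pi$. The shadow policy looks wasteful, since it can refuse a job while a server is free. In the worst case, however, no site policies do better with the same random assignment.

**Proposition 2.** *Fix the site sizes and the $a_h$, and assign jobs as in step 1. For every $J$ there is an instance with $V^*=J$ and*

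$$\mathbb E\sum_hV^*_{k_h}(A_h)\le \frac JN\sum_hC_N(k_h,a_h)+N.$$

That instance has deterministic service times, so a careful assignment would lose nothing on it. The harder question is whether a planner who studies the jobs can always improve substantially on random assignment. The next theorem shows that, when $N$ is large, the planner cannot.

Call a non-increasing function $\varphi:[0,\infty)\to[0,1]$ a *decay shape* if $\varphi(0+)=1$ and $\varphi(\infty)=0$. Examples are $\mathbf 1_{\{x\le1\}}$, $(1-x)^+$ and $e^{-x}$.

**Theorem 2.** *Fix the site sizes, a decay shape $\varphi$, and $\eta>0$. There is an instance with identically distributed service times and values of the form $v_j(t)=b_j\varphi(t/d_j)$ for which*

$$\frac{V^G}{V^{\rm split}}\ \ge\ \big(1-B(N,N)\big)\frac N\Phi-\eta .$$

Here the pooled system uses only the greedy policy, while the divided system has the best partition and optimal policies at every site. Combining the two theorems with Proposition 1 answers our question.

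**Corollary 1.** *For all site sizes,*

$$\big(1-N^{-1/2}\big)\frac N\Phi\ \le\ \Gamma(k_1,\dots,k_m)\ \le\ \frac N\Phi .$$

*For $m$ sites with $k$ servers each,*

$$\frac{1-B(mk,mk)}{1-B(k,k)}\ \le\ \Gamma(k,\dots,k)\ \le\ \frac{k}{C_{mk}(k,k)}\ \le\ \frac1{1-B(k,k)}. \tag{2}$$

*In particular, for every $k\ge1$,*

$$\sup_m\Gamma(k,\dots,k)=\lim_{m\to\infty}\Gamma(k,\dots,k)=\frac1{1-B(k,k)}.$$

The proof of Theorem 2 builds a clearing system that behaves, on a logarithmic time scale, like a loss system. Choosing a site's jobs amounts to choosing its arrival rate as a function of time. We must show that the planner gains nothing by giving different sites bursts of work at different times.

Consider a loss system with $k$ servers that starts empty. Batches of $n_1,\dots,n_L$ customers arrive at times $\delta,2\delta,\dots,L\delta$. Holding times are independent and exponential with mean one, and a customer who finds all servers busy is lost. Let $F_k(n)$ be the expected number admitted. Let $f_k(\lambda)=\mathbb E F_k(n)$, where the $n_\ell$ are independent Poisson variables with means $\lambda_\ell$.

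**Theorem 3.** *For all $k$, $L$ and $\delta>0$, the function $f_k$ is concave on $[0,\infty)^L$.*

## 4. Performance Evaluation

Table 1 evaluates (2). An interval gives the lower bound and the sharper of the two upper bounds, rounded outward. The last column is the exact limit, rounded.

**Table 1.** Worst-case ratio $\Gamma$ for $m$ sites with $k$ servers each.

| | $m=2$ | $m=10$ | $m\to\infty$ |
|---|---|---|---|
| $k=1$ | [1.200, 1.500] | [1.570, 1.900] | 2 |
| $k=2$ | [1.148, 1.375] | [1.401, 1.611] | 1.667 |
| $k=6$ | [1.090, 1.226] | [1.229, 1.336] | 1.360 |

Within the model, the bounds suggest three rules of thumb.

- With six rooms per hospital, advance assignment can always keep at least 73.5% of the pooled optimum, however many hospitals there are.
- For large $k$, the worst-case lost fraction is about $0.8/\sqrt k$. Halving it requires sites four times as large.
- With many equal sites, uniform random dispatch has essentially the best possible worst-case guarantee. Patient data can still help on a particular instance.

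## 5. Conclusion

Committing jobs to sites with $k$ servers each loses at most a fraction $B(k,k)$ of the optimal reward, and this is sharp as the number of sites grows. Two questions remain open. For a fixed number of sites, the bounds in (2) do not coincide. Also, the examples in Theorem 2 use service times spread over many orders of magnitude, so the worst case under a bounded coefficient of variation may be smaller.

## References

- Aminian, M. R., R. Niazadeh, P. Nuti. 2026. Stationary online contention resolution schemes. Preprint.
- Bansal, N., V. Nagarajan. 2015. On the adaptivity gap of stochastic orienteering. *Math. Programming*.
- Barak, Z., I. Talgam-Cohen. 2026. Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042.
- Chan, C. W., N. Bambos. 2009. Efficiency-loss of greedy schedules in non-preemptive processing of jobs with decaying value. arXiv:0907.3524.
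- Dean, B., M. Goemans, J. Vondrák. 2008. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.*
- Dughmi, S., T. Roughgarden, Q. Yan. 2011. From convex optimization to randomized mechanisms. *STOC*.
- Feng, Y., R. Niazadeh, A. Saberi. 2022. Near-optimal Bayesian online assortment of reusable resources. *EC*.
- Fond, S., S. M. Ross. 1978. A heterogeneous arrival and service queueing loss model. *Naval Res. Logist. Quart.*
- Gupta, A., R. Krishnaswamy, M. Molinaro, R. Ravi. 2011. Approximation algorithms for correlated knapsacks and non-martingale bandits. arXiv:1102.3749.
- Gupta, A., A. Kumar, V. Nagarajan, X. Shen. 2021. Stochastic load balancing on unrelated machines. *Math. Oper. Res.* arXiv:1904.07271.
- Harel, A. 1990. Convexity properties of the Erlang loss formula. *Oper. Res.*
- Kelly, F. P. 1979. *Reversibility and Stochastic Networks*. Wiley.
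- Levi, R., A. Radovanović. 2010. Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Oper. Res.*
- Ma, W. 2018. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Math. Oper. Res.* arXiv:1306.1149.
- Master, N., C. W. Chan, N. Bambos. 2016. Myopic policies for non-preemptive scheduling of jobs with decaying value. arXiv:1606.04136.
- Ross, S. M. 1978. Average delay in queues with non-stationary Poisson arrivals. *J. Appl. Probab.*
- Skutella, M., M. Sviridenko, M. Uetz. 2016. Unrelated machine scheduling with stochastic processing times. *Math. Oper. Res.*
- Svoronos, A., L. Green. 1988. A convexity result for single-server exponential loss systems with non-stationary arrivals. *J. Appl. Probab.*

## Appendix A. Proof of Theorem 3

Let $\beta=e^{-\delta}$ be the probability that a customer in service is still present at the next batch, and put $\beta^\infty=0$. Fix the batch sizes $n$, and let $X_\ell$ be the number of busy servers just after batch $\ell$. Define

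$$\tau(s)=\min\{\ell\ge s:X_\ell=k\},\qquad \rho(s)=\min\{\ell\ge s:X_\ell\ge k-1\},$$

with $\min\emptyset=\infty$. Note that $\rho(s)\le\tau(s)$.

*First differences.* Add one customer at the end of batch $s$, keeping all other holding times. If $\tau(s)=s$, the extra customer is lost. Otherwise it is admitted, and it displaces nobody before batch $\tau(s)$. There are then two cases.

- If it has left by batch $\tau(s)$, or if $\tau(s)=\infty$, the gain is one admission.
- If it is still present, that batch admits one fewer customer. Both systems are then full and, by memorylessness, have the same expected future admissions. The expected gain is zero.

With $e_s$ denoting a unit vector, this gives

$$F_k(n+e_s)-F_k(n)=1-\mathbb E\,\beta^{\tau(s)-s}. \tag{3}$$

*Second differences.* Let $s\le t$, and let $\tau'(s)$ be the value of $\tau(s)$ in the system with an extra customer in batch $t$. Applying (3) to both $n$ and $n+e_t$ gives

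$$H_{st}:=F_k(n+e_s+e_t)-F_k(n+e_s)-F_k(n+e_t)+F_k(n)=-\beta^{-s}\,\mathbb E\big[\beta^{\tau'(s)}-\beta^{\tau(s)}\big].$$

Condition on the original path $X$. If $\tau(s)\le t$, then $\tau'(s)=\tau(s)$. Otherwise $\tau(s)=\tau(t)>t$, and the extra customer is admitted. With probability $\beta^{\rho(t)-t}$ it is present at batch $\rho(t)$, in which case $\tau'(s)=\rho(t)$. In the remaining case $\tau'(s)=\tau(t)$. Put

$$y(t)=\beta^{\rho(t)}\big(\beta^{\rho(t)}-\beta^{\tau(t)}\big)\ge0 ,$$

which vanishes when $\tau(t)=t$. We have shown that

$$H_{st}=-\beta^{-s-t}\,\mathbb E\big[\mathbf 1_{\{\tau(s)=\tau(t)\}}\,y(t)\big].$$

The function $\rho$ is non-decreasing, so $y$ is non-increasing on each set where $\tau$ is constant. We may therefore replace $y(t)$ by $\min\{y(s),y(t)\}$. The resulting formula is symmetric and holds for all $s,t$. For any $z\in\mathbb R^L$,

$$\sum_{s,t}z_sz_tH_{st}=-\,\mathbb E\sum_{u\in\{1,\dots,L,\infty\}}\int_0^\infty\Big(\sum_{s:\ \tau(s)=u,\ y(s)>x}z_s\beta^{-s}\Big)^2dx\ \le\ 0 .$$

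Finally, $0\le F_k\le kL$, so we may differentiate the Poisson expectation term by term. This gives $\partial_s\partial_tf_k(\lambda)=\mathbb E H_{st}$, where the expectation is over $n$. The Hessian of $f_k$ is thus negative semidefinite. ∎

## Appendix B. Some Useful Lemmas

**Lemma 1 (Initial customers).** *For either batch or Poisson arrivals, starting the loss system with some servers busy lowers the expected number of admissions by an amount between $0$ and $k$.*

*Proof.* Add the initial customers one at a time. As in (3), each costs one admission if it is present when the system without it first fills, and costs nothing otherwise. ∎

**Lemma 2 (Smoothing).** *Let $\mathbf 1$ be the all-ones vector of length $L$.*

(a) *If $\bar\lambda$ is the average of the entries of $\lambda$, then $f_k(\lambda)\le f_k(\bar\lambda\mathbf 1)+k$.*

(b) *Fix $T$, and let $L\to\infty$ with $\delta=T/L$. Then $f_k(a\delta\mathbf 1)$ converges, uniformly for bounded $a$, to a function $g_k(a,T)$ satisfying*

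$$T\,C(k,a)\le g_k(a,T)\le T\,C(k,a)+k.$$

*Proof.* (a) Split $\lambda=(\lambda',\lambda'')$ into two consecutive blocks. Lemma 1 gives

$$f_k(\lambda'',\lambda')\ \ge\ f_k(\lambda'')+f_k(\lambda')-k\ \ge\ f_k(\lambda)-k.$$

So every cyclic shift of $\lambda$ has value at least $f_k(\lambda)-k$. The $L$ shifts average to $\bar\lambda\mathbf 1$, and Theorem 3 finishes the proof.

(b) Let $g_k(a,T)$ be the expected number admitted during $[0,T]$ by an initially empty $M/M/k/k$ system with arrival rate $a$. Comparing it with the stationary system, Lemma 1 gives the two bounds.

Round its arrival times up to multiples of $\delta$, keeping the holding times. This produces the batch system. Almost surely, the same customers are admitted for all small $\delta$. Dominated convergence gives the limit for each $a$. By (3), the functions $a\mapsto f_k(a\delta\mathbf 1)$ are $T$-Lipschitz, so the convergence is uniform on bounded sets. ∎

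## Appendix C. Proof of Proposition 1

*Part 1.* Assume $a>0$. Let $p=a/N$, and let $b_i$ be the binomial probabilities. Summing $(i+1)(1-p)b_{i+1}=(N-i)p\,b_i$ over $i<k$ gives

$$C_N(k,a)=a(1-1/z_k),\qquad z_k=\frac{N(b_0+\dots+b_k)}{(N-k)b_k}.$$

Likewise $C(k,a)=a(1-1/u_k)$, where $u_k=1/B(k,a)$ satisfies $u_k=1+(k/a)u_{k-1}$. The claim is equivalent to $z_k\ge u_k$.

From $i$ to $i+1$, the ratio of binomial to Poisson probabilities changes by the factor $(N-i)/(N-a)$. If $k\le a$, this ratio is non-decreasing on $\{0,\dots,k\}$, so the binomial has the larger conditional mean. If $k>a$, then

$$z_k=\frac N{N-k}+\frac ka\cdot\frac{N-a}{N-k}\,z_{k-1}\ \ge\ 1+\frac ka\,z_{k-1},$$

and induction gives $z_k\ge u_k$.

*Part 2.* Let $X$ be Poisson with mean $k$, conditioned on $X\le k$, and write $B=B(k,k)$. For any function $g$,

$$\mathbb E[Xg(X)]=k\,\mathbb E\big[g(X+1)\mathbf 1_{\{X<k\}}\big].$$

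Taking $g(x)=1$ and $g(x)=k-x$ gives $\mathbb E(k-X)=kB$ and $\mathbb E(k-X)^2=k(1-B)$. Hence $(kB)^2\le k$. The asymptotic formula follows from Stirling's formula and the central limit theorem.

*Part 3.* The truncated Poisson laws increase with $a$ in likelihood ratio order, which gives monotonicity. By Theorem 3 and Lemma 2(b), $C(k,\cdot)=\lim_{T\to\infty}g_k(\cdot,T)/T$ is a limit of concave functions. ∎

## Appendix D. Proof of Theorem 1

Fix a site, and write $k=k_h$ and $p=p_h$.

*Feasibility.* Each job really in service is also running on its own virtual server. That virtual server stays in $R$ until it starts another job, which cannot happen before the current one finishes. The number of busy real servers is therefore at most $|R|$, and a real server is free whenever step 4 needs one.

*Independence.* Whether it is observed or sampled, the duration used for job $j$ has the law of $\sigma_j$ and is independent of everything before its virtual start. For the analysis we may therefore draw one duration per job in advance, and use it for both the virtual and the real job.

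The virtual schedule is then a function of these durations and the random choices of $\pi$. These are independent of the assignment and of the initial set $R$. Condition on the durations and on the choices of $\pi$. The virtual starts now form a fixed sequence of distinct jobs, each of which belongs to the site independently with probability $p$.

*Invariance.* The initial law of $R$ is

$$\mu(R)\ \propto\ p^{|R|}(1-p)^{N-|R|}\,\mathbf 1_{\{|R|\le k\}}.$$

Under $\mu$, given $R\setminus\{i\}$, the probability that $i\in R$ is $p$ if $|R\setminus\{i\}|<k$, and zero otherwise. Step 4 resamples the membership of $i$ from exactly this conditional law. It does so using the assignment of a job that has not been examined before. Hence $R$ has law $\mu$ after every step.

*Reward.* A job started on virtual server $i$ is really started at the site if and only if $i\in R$ immediately afterward. By symmetry, this has probability

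$$\mathbb E_\mu|R|/N=C_N(k,a_h)/N.$$

When it happens, the job earns its virtual reward. Removing the conditioning and summing over jobs and sites proves (1).

Given its set $A_h$, each site follows an admissible policy for $A_h$ on $k_h$ servers. So (1) is at most $V^{\rm split}$. Take the supremum over $\pi$, apply Proposition 1(1), and maximize over the $a_h$, using continuity at $a_h=N$. This gives $V^{\rm split}\ge(\Phi/N)V^*$. ∎

## Appendix E. Proof of Proposition 2

Let $\sigma_j=2^{j+N}$ and $v_j(t)=\mathbf 1_{\{t<\sigma_j+2^{j+1}\}}$ for $j=1,\dots,J$. Job $j$ earns one unit exactly when it starts before time $2^{j+1}$.

Let $\pi$ place job $j$ on server $j \bmod N$, with each server working in order of index. Job $j$ then starts by time $2^j+2^{j-N}+\cdots<2^{j+1}$, where the sum is finite. Hence $V^\pi=V^*=J$, and the jobs start in order of index.

Consider any schedule at a site with $k$ servers, and let $o_1<\dots<o_n$ be its rewarded jobs. If job $i$ precedes a rewarded job $j$ on one server, then $j\ge i+N$. Among any $k+1$ rewarded jobs two share a server, so $o_{r+k}\ge o_r+N$.

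Now consider the shadow policy for $\pi$. Regard an initial member $i\in\{1,\dots,N\}$ of $R$ as an accepted index $i-N\le0$. The site accepts its job $j$ exactly when fewer than $k$ accepted indices lie in $(j-N,j)$. Let $g_1<g_2<\cdots$ be the real jobs it accepts.

We show by induction that $g_r$ exists and $g_r\le o_{r+k}$ whenever $r+k\le n$. Suppose only $r-1$ real jobs have been accepted before $j=o_{r+k}$. The initial indices and $g_1,\dots,g_{r-k}$ are all at most $o_r\le j-N$. At most $k-1$ accepted indices then lie in $(j-N,j)$, so $j$ is accepted.

The site's optimum therefore exceeds its shadow reward by at most $k$. Summing over sites and applying (1) proves the claim. ∎

## Appendix F. Proof of Theorem 2

*The instance.* Choose $T>0$, an integer $L$, a number $\varepsilon\in(0,1)$, and an integer $M$. Put $\delta=T/L$, $\beta=e^{-\delta}$ and $q_\ell=\varepsilon\beta^\ell$. Every service time is distributed as $M^Y$, where the *level* $Y\in\{0,\dots,L+1\}$ satisfies

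$$\mathbb P(Y>\ell)=q_\ell,\qquad 0\le\ell\le L.$$

For each $\ell=1,\dots,L$ there are $\lfloor N\delta/q_\ell\rfloor$ jobs of *type* $\ell$, with value

$$v_\ell(t)=\frac{q_\ell}{1-q_\ell}\,\varphi\big(t/M^{\ell+1/2}\big).$$

The number of jobs $J$ does not depend on $M$. As $M\to\infty$, uniformly on each of the following ranges,

$$w_\ell(t)\to q_\ell\quad\text{for }t\le JM^\ell,\qquad w_\ell(t)\to0\quad\text{for }t\ge M^{\ell+1}. \tag{4}$$

**Lemma 3 (A site is a loss system).** *Suppose $A$ contains $c_\ell$ jobs of type $\ell$. As $M\to\infty$, both $V_k^*(A)$ and the greedy value of $A$ on $k$ servers converge to $\mathbb E F_k(n)$, where the $n_\ell\sim\mathrm{Bin}(c_\ell,q_\ell)$ are independent.*

*Proof.* Since service times are identically distributed, we may draw independent levels $Y_1,Y_2,\dots$ and give $Y_r$ to the $r$th job started. Let $D_\ell$ be the index of the $k$th level that exceeds $\ell$. Then $D_1\le\dots\le D_L$, and two facts hold.

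- If $r>D_\ell$, then under any policy the $r$th start is at time $M^{\ell+1}$ or later. One of $k$ earlier jobs with level above $\ell$ must finish first.
- If $r\le D_\ell$, then under a non-idling policy the $r$th start is at time $JM^\ell$ or earlier. Among the first $r-1$ jobs, some server has received only levels at most $\ell$.

Give each job of type $\ell$ the weight $q_\ell$. Call a set of jobs *feasible* if they can be put in distinct positions, with every job of type $\ell$ in a position at most $D_\ell$. Let $W$ be the largest weight of a feasible subset of $A$. By the first fact and (4), every policy earns at most $\mathbb EW+o(1)$.

The feasible sets form a transversal matroid. So $W$ is attained by scanning the jobs in order of decreasing weight and selecting each job that preserves feasibility. This is also the order of increasing type, along which $D_\ell$ is non-decreasing. A job of type $\ell$ is therefore selected exactly when fewer than $D_\ell$ jobs have been selected before it.

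For large $M$, the two facts and (4) show that the greedy policy uses its $r$th start for a waiting job of the smallest type $\ell$ with $r\le D_\ell$, as long as one exists. These are the selections made by the scan, up to ties within a type. So greedy earns $\mathbb EW+o(1)$.

It remains to compute $\mathbb EW$. The scan selects a job of type $\ell$ if and only if fewer than $k$ previously selected jobs have level above $\ell$. It never inspects a level before selecting the job, so we may equivalently attach an independent level to every job. Call a job of type $\ell$ a *customer of batch $\ell$* if its level exceeds $\ell$. This event has probability $q_\ell$ and is independent of the job's selection. Hence $\mathbb EW$ is the expected number of selected customers.

Only customers can block later jobs. A customer of batch $\ell$ has level above $\ell'\ge\ell$ with probability $\beta^{\ell'-\ell}$, which is the probability that an exponential holding time lasts from batch $\ell$ to batch $\ell'$. The selected customers are therefore those admitted by the loss system with independent $\mathrm{Bin}(c_\ell,q_\ell)$ batches. ∎

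*Proof of Theorem 2.* Fix $T$. Below, $o(1)$ refers to taking $M\to\infty$, then $\varepsilon\to0$, then $L\to\infty$. There are finitely many job sets when $M$ varies, so Lemma 3 holds uniformly over them.

The total variation distance between $\mathrm{Bin}(c_\ell,q_\ell)$ and the Poisson law with the same mean is at most $c_\ell q_\ell^2\le N\delta\varepsilon$. Since $0\le F_k\le kL$, we may replace the limit in Lemma 3 by $f_k\big((c_\ell q_\ell)_\ell\big)$, with an error that vanishes uniformly as $\varepsilon\to0$.

For the pooled system, $c_\ell q_\ell\to N\delta$. Lemma 2(b) gives

$$V^G\ge T\,C(N,N)-o(1).$$

Now take any partition. Let $\lambda_{h\ell}$ be $q_\ell$ times the number of jobs of type $\ell$ at site $h$, and put $a_h=T^{-1}\sum_\ell\lambda_{h\ell}$. Then $\sum_ha_h\le N$. Both parts of Lemma 2 and the monotonicity of $C(k,\cdot)$ give

$$\sum_hV^*_{k_h}(A_h)\ \le\ \sum_h\big(T\,C(k_h,a_h)+2k_h\big)+o(1)\ \le\ T\Phi+2N+o(1),$$

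uniformly over partitions. Thus

$$\frac{V^G}{V^{\rm split}}\ \ge\ \frac{T\,C(N,N)}{T\Phi+2N}-o(1).$$

Since $C(N,N)=N(1-B(N,N))$, taking $T$ large completes the proof. ∎
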